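\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\relu}{\operatorname{relu}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Short Proof of the Landscape Theorem for\\ Phase Retrieval Under a Generative Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In phase retrieval under a generative prior, one seeks a latent code $x_0$ from the magnitudes $|AG(x_0)|$, where $G$ is a ReLU network of depth $d$. Hand, Leong and Voroninski showed that, for Gaussian $A$ and an expansive Gaussian network, the least squares objective has a descent direction everywhere outside two small balls, centered at $x_0$ and at a negative multiple of $x_0$. We give a short, self-contained proof of this theorem and of its deterministic version. A single one-sided net argument supplies the concentration for both the weights and the measurements. A scalar recursion then gives the directional derivatives in polar form, from which the two balls can be read off. The proof needs no independence between layers, and it reduces the radii from order $d^3\epsilon^{1/4}$ and $d^{14}\epsilon^{1/4}$ to order $d^{9/4}\epsilon^{1/4}$, where $\epsilon$ is the concentration error.
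\end{abstract}

\section{Introduction}

We consider the recovery of $x_0\in\R^k$ from the phaseless measurements $|AG(x_0)|$. Here $A\in\R^{m\times n_d}$ is a known matrix and
\[
G(x)=\relu(W_d\cdots\relu(W_2\relu(W_1x))\cdots)
\]
is a known network with weights $W_i\in\R^{n_i\times n_{i-1}}$ and widths $k=n_0<n_1<\dots<n_d$. Both $|\cdot|$ and $\relu=\max(\cdot,0)$ are applied to each coordinate. A natural estimator minimizes
\begin{equation}\label{objective}
f(x)=\tfrac12\big\||AG(x)|-|AG(x_0)|\big\|^2 .
\end{equation}
This function is neither convex nor smooth. Nevertheless, Hand, Leong and Voroninski \cite{HLV18} showed that its landscape is benign with a number of measurements linear in $k$.

\paragraph{Our contribution.} We give a simpler proof of their theorem, in the following somewhat stronger form.

\begin{thm}[Informal]
Let the weights and measurements be Gaussian. Suppose that $n_i\gtrsim n_{i-1}$ and $m\gtrsim k\log(n_1\cdots n_d)$, up to factors polynomial in $d$. Then with high probability $f$ decreases along every ray leaving the origin, and it has a descent direction at every other point that is not close to $x_0$ or to $-\rho_dx_0$. The constant $\rho_d$ is positive and tends to $1$ as $d$ grows.
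\end{thm}

Two observations account for the simplification.

The first concerns concentration. We must control sums of the form $\sum_j \mathbf 1\{\ip{w_j}{x}>0,\ \ip{w_j}{y}>0\}\ip{w_j}{u}^2$ uniformly in $x,y,u$, where the $w_j$ are the rows of a Gaussian matrix $W$. \emph{Only a lower bound has to be proved}, because the four sums obtained from $\pm x,\pm y$ add up to at most $\|Wu\|^2$. Moreover, each summand dominates the square of a Lipschitz function of the three inner products, with little loss in expectation. An ordinary net argument therefore gives the lower bound. The same lemma serves for $A$, because $|s|=\relu(s)+\relu(-s)$.

The second concerns the derivative. We regard $z\mapsto|Az|$ as one more layer and push a tangent vector forward through all $d+1$ layers. Once its radial part is subtracted, \emph{its correlation with the signal is multiplied by a scalar at each layer}, up to a small error. The gradient thus splits into orthogonal radial and angular parts. The angular part forces a critical point to lie near the line through $x_0$, and the radial part fixes its position on that line.

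\paragraph{Prior proofs.} The proof in \cite{HLV18} takes from Hand and Voroninski \cite{HV} the concentration of the weights, the concentration of products of layers, and several estimates on iterated angles. It treats $A$ separately, using a hyperplane tessellation theorem from one-bit compressed sensing. It then locates the approximate zeros of a vector field, written as a sum of products, by separate expansions at small and large angles. The longer paper \cite{HLV20} also takes the concentration of the weights from \cite{HV} and treats $A$ separately.

Daskalakis, Rohatgi and Zampetakis \cite{DRZ} removed the logarithm from the expansion condition by developing a concentration theory for pseudo-Lipschitz functions, based on random aspherical nets. That theory was applied to phaseless measurements in \cite{HLV20b}. Cocola \cite{Cocola} allowed contracting layers when the layers are independent, reusing the earlier analysis of the vector field. None of these results is used below. Our only outside inputs are three textbook facts, stated in Section~\ref{sec:gauss}.

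\paragraph{Related work.} Several ingredients are inherited. The two deterministic conditions, and the plan of comparing limits of gradients with a continuous vector field, come from \cite{HV,HLV18}. The $O(1/i)$ decay of the iterated angles and the resulting $d^{-3}$ product bound are from \cite{HV}; we reprove them. An idealized objective appears in closed form in \cite{HLV20}. The one-layer correlation map is the arc-cosine kernel of \cite{CS}, and compositions of such maps are studied in \cite{DFS}.

Lipschitz substitutes for indicators are a standard device \cite{HV,Sol}, and the lower tail estimate we use is that of \cite{Maurer}. The splitting of the measurements into four sign classes appears in \cite{HLV20b}, and the count of linear pieces in \cite{BJPD}. The improved conditions on the widths and on $m$ in Theorem~\ref{main} are of the kind already obtained in \cite{DRZ,Cocola}. Noise and the convergence of algorithms, which \cite{HLV20,Cocola} also treat, are outside our scope.

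\subsection{Notation}

We use $\|\cdot\|$ for Euclidean and operator norms, $\mathcal B(x,r)$ for closed balls, and $\hat x$ for $x/\|x\|$. The symbol $O(s)$ stands for a number bounded in absolute value by a universal constant times $s$. As in \cite{HLV18}, we put
\[
W_{+,x}=\diag(Wx>0)W,\qquad A_z=\diag(\sgn(Az))A,
\]
with $\sgn(0)=0$, so that $W_{+,x}x=\relu(Wx)$ and $A_zz=|Az|$. For non-zero $x,y$, the symmetric matrix $M_{x,y}$ exchanges $\hat x$ and $\hat y$ and vanishes on $\{x,y\}^\perp$.

We write $D_uf(x)=\lim_{s\downarrow0}(f(x+su)-f(x))/s$. A \emph{limiting gradient} of $f$ at $x$ is a limit of gradients taken at points of differentiability tending to $x$. One exists at every $x$, since $f$ is continuous and is quadratic on each of finitely many polyhedral cones covering $\R^k$. If $\nabla f(x)$ exists, it is a limiting gradient.

\section{Main Theoretical Analysis}

In the statements below, $K,C,c$ are positive universal constants. The number $\rho_d$, defined in \eqref{kappa}, depends only on $d$ and satisfies $0<\cos\frac{3\pi}{d+6}\le\rho_d\le1$. In particular, $\rho_d\to1$.

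\begin{thm}\label{main}
Let $d\ge2$ and $\epsilon>0$ satisfy $\Delta:=Kd^{9/4}\epsilon^{1/4}\le1$. Let each $W_i$ have i.i.d.\ $\mathcal N(0,1/n_i)$ entries, with arbitrary dependence between layers. Let $A$ be independent of the weights, with i.i.d.\ $\mathcal N(0,1/m)$ entries. Assume that
\[
n_i\ge C\epsilon^{-2}\log(1/\epsilon)\,n_{i-1}\quad(1\le i\le d),\qquad m\ge C\epsilon^{-2}k\log(n_1\cdots n_d).
\]
Then, outside an event of probability at most $3\sum_{i=1}^de^{-c\epsilon^2n_i}+3e^{-c\epsilon^2m}$, all non-zero $x,x_0\in\R^k$ satisfy:
\begin{itemize}
\item[(a)] if $x\notin\mathcal B(x_0,\Delta\|x_0\|)\cup\mathcal B(-\rho_dx_0,\Delta\|x_0\|)$, then $D_{-v}f(x)<0$ for every limiting gradient $v$ at $x$;
\item[(b)] $D_xf(0)<0$.
\end{itemize}
\end{thm}

\paragraph{Remark.} This contains \cite[Theorem 2]{HLV18}. That theorem assumes $K_1d^8\epsilon^{1/4}\le1$, $n_i\ge C_\epsilon n_{i-1}\log n_{i-1}$ and $m\ge C_\epsilon dk\log(n_1\cdots n_d)$, with $C_\epsilon$ polynomial in $1/\epsilon$. Its radii are $K_2d^3\epsilon^{1/4}\|x_0\|$ and $K_2d^{14}\epsilon^{1/4}\|x_0\|$, and its failure probability has the form $\sum_i\tilde cn_ie^{-\gamma n_{i-1}}+\tilde\gamma m^{4k}e^{-\gamma'm}$. To recover it, take
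\[
K_1=K_2=K,\qquad C_\epsilon=2C\epsilon^{-3},\qquad \tilde c=\tilde\gamma=3,\qquad \gamma=\gamma'=\min(c,1)\epsilon^2 .
\]
(For $k=1$ its failure bound then exceeds $1$, so only $k\ge2$ matters.) The independence of $A$ from the weights is implicit in \cite{HLV18} and explicit in \cite{HLV20}.

\medskip
We keep the two conditions of \cite{HLV18}, so as to recover its deterministic theorem as well.

\paragraph{Weight Distribution Condition.} A matrix $W$ has the WDC with constant $\epsilon$ if, for all non-zero $x,y$ and with $\theta=\angle(x,y)$,
\[
\|W_{+,x}^\top W_{+,y}-Q_{x,y}\|\le\epsilon,\qquad Q_{x,y}:=\frac{\pi-\theta}{2\pi}I+\frac{\sin\theta}{2\pi}M_{x,y}.
\]

\paragraph{Range Restricted Concentration Property.} Let $\mathcal S=\{G(x)-G(y):x,y\in\R^k\}$. This set is closed under positive scaling and contains the range of $G$. The matrix $A$ has the RRCP with constant $\epsilon$ if, for all non-zero $z,w$ in the range of $G$ and all $a,b\in\mathcal S$, and with $\theta=\angle(z,w)$,
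\[
|\ip{a}{(A_z^\top A_w-\Phi_{z,w})b}|\le7\epsilon\|a\|\|b\|,\qquad \Phi_{z,w}:=\frac{\pi-2\theta}{\pi}I+\frac{2\sin\theta}{\pi}M_{z,w}.
\]

\begin{thm}\label{det}
Let $d\ge2$ and $\epsilon>0$ satisfy $\Delta:=Kd^{9/4}\epsilon^{1/4}\le1$. If every $W_i$ has the WDC and $A$ has the RRCP, all with constant $\epsilon$, then (a) and (b) hold for all non-zero $x,x_0$.
\end{thm}

\subsection{Outline of the proof of Theorem \ref{main}}

The conclusions are invariant under a common positive scaling of $x$ and $x_0$, so from now on $\|x_0\|=1$. For $x\ne0$ we write $r=\|x\|$ and $t=\ip{\hat x}{x_0}$.

Number the layers $0,\dots,d$, the last one being the measurement. Put $\lambda_i=1/\pi$ for $i<d$ and $\lambda_d=2/\pi$, and define $\phi_i$ on $[-1,1]$ by
\begin{equation}\label{phi}
\phi_i(\cos\theta)=(1-\lambda_i\theta)\cos\theta+\lambda_i\sin\theta,\qquad0\le\theta\le\pi .
\end{equation}
Differentiation gives $\phi_i'(\cos\theta)=1-\lambda_i\theta\in[-1,1]$. Thus $\phi_i$ is $1$-Lipschitz and fixes $1$. Its range is $[0,1]$ for $i<d$ and $[2/\pi,1]$ for $i=d$. Set
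\begin{equation}\label{kappa}
\kappa=\phi_d\circ\dots\circ\phi_0,\qquad\rho_d=\kappa(-1).
\end{equation}
Then $\kappa$ is $1$-Lipschitz, $\kappa(1)=1$ and $2/\pi\le\kappa\le1$.\footnote{The theorem in \cite{HLV18} asserts only that $\rho_d>0$ and $\rho_d\to1$. The formula for $\rho_d$ in its Proposition 1 has a minus sign on the sine term contributed by $\phi_d$. This appears to be a misprint, since it makes $\rho_2$ negative.}
Define angles $\theta_i\in[0,\pi]$ by $\cos\theta_0=t$ and $\cos\theta_{i+1}=\phi_i(\cos\theta_i)$. By the chain rule,
\begin{equation}\label{chain}
\kappa(t)=\cos\theta_{d+1},\qquad\kappa'(t)=\prod_{i=0}^d(1-\lambda_i\theta_i).
\end{equation}
The model for $2^df(x)$ is $\frac12(r^2+1)-r\kappa(t)$. Its gradient is
\begin{equation}\label{h}
h_x=(r-\kappa(t))\,\hat x-\kappa'(t)\,(x_0-t\hat x),
\end{equation}
which is continuous on $\R^k\setminus\{0\}$. The proof has three steps.
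\begin{itemize}
\item Under the WDC and RRCP, $2^dD_uf(x)\approx\ip{h_x}{u}$ for all $x\ne0$ and all $u$ (Lemma~\ref{deriv}).
\item The two terms of \eqref{h} are orthogonal, and both are small only near $x_0$ and $-\rho_dx_0$ (Proposition~\ref{zeros}). Together with the first step, this gives Theorem~\ref{det}.
\item Gaussian matrices have the WDC (Lemma~\ref{wdc}), and the RRCP follows from the WDC on finitely many subspaces (Proposition~\ref{rrcp}).
\end{itemize}
The Appendix carries out these steps in full.

\section{Appendix}

\subsection{Full proof of Theorem \ref{det}}

\begin{proof}
Let $\eta=K_0d^{3/2}\sqrt\epsilon$ be as in Lemma~\ref{deriv} below, and take $K=21\sqrt{K_0}$. Then $\Delta=21\sqrt{d^3\eta}$, so the hypothesis $\Delta\le1$ gives $\eta\le1/9$ and $d\epsilon\le1/100$.

(a) Let $x\neq0$ lie outside the two balls and put $\beta=\eta(1+r)$. Proposition~\ref{zeros} gives $\|h_x\|>3\beta$. By Lemma~\ref{deriv}, $\|2^d\nabla f(y)-h_y\|\le\eta(1+\|y\|)$ at every point of differentiability $y\ne0$. Letting $y\to x$, we find that $\bar v=2^dv$ satisfies $\|\bar v-h_x\|\le\beta$, and so $\|\bar v\|>2\beta$. A second use of Lemma~\ref{deriv} gives
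\[
2^dD_{-\bar v}f(x)\le-\ip{h_x}{\bar v}+\beta\|\bar v\|\le-\|\bar v\|(\|\bar v\|-2\beta)<0 .
\]

(b) The function $s\mapsto f(s\hat x)$ is a quadratic polynomial on $[0,\infty)$, and $\ip{h_{s\hat x}}{\hat x}=s-\kappa(t)$. Hence
\[
2^dD_{\hat x}f(0)=\lim_{s\downarrow0}2^dD_{\hat x}f(s\hat x)\le-\kappa(t)+\eta\le-\tfrac2\pi+\tfrac19<0.\qedhere
\]
\end{proof}

\begin{lem}\label{deriv}
Suppose that the WDC and RRCP hold as in Theorem~\ref{det}, with $d\epsilon\le1/100$. Then for all $x\ne0$ and $u\in\R^k$,
\[
|2^dD_uf(x)-\ip{h_x}{u}|\le\eta\,(1+r)\|u\|,\qquad\eta:=K_0d^{3/2}\sqrt\epsilon,
\]
where $K_0\ge1$ is a universal constant.
\end{lem}

\begin{proof}
Take $\|u\|=1$. Along the line $x+su$, the argument of each $\relu$ and each absolute value is a piecewise affine function of $s$ with finitely many pieces. The signs of these arguments, in $\{-1,0,1\}$, are therefore constant on some interval $(0,s_0)$. So $f(x+su)$ is a polynomial on $[0,s_0)$, and $D_uf(x)=\lim_{s\downarrow0}D_uf(x+su)$. Since $h$ is continuous, it is enough to prove the estimate at the points $x+su$ for small $s>0$. In other words, \emph{we may assume that all the signs at $x+su$ are constant for $s$ in a neighborhood of $0$.}

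Put $B_{i,z}=\sqrt2\,(W_{i+1})_{+,z}$ for $0\le i<d$, and $B_{d,z}=A_z$. Starting from $p_0=\hat x$, $q_0=x_0$ and $u_0=u$, define
\[
p_{i+1}=B_{i,p_i}p_i,\qquad q_{i+1}=B_{i,q_i}q_i,\qquad u_{i+1}=B_{i,p_i}u_i\qquad(0\le i\le d).
\]
For $s$ near $0$ we have $2^{d/2}G(x+su)=rp_d+su_d$ and $2^df(x+su)=\frac12\|rp_{d+1}+su_{d+1}-q_{d+1}\|^2$. The first identity shows that $u_d\in\mathcal S$, and the second that
\begin{equation}\label{Df}
2^dD_uf(x)=r\ip{u_{d+1}}{p_{d+1}}-\ip{u_{d+1}}{q_{d+1}} .
\end{equation}
As $p_d$ and $q_d$ lie in the range of $G$, the WDC (for $i<d$) and the RRCP (for $i=d$) now give the same estimate. For non-zero $z,w\in\{p_i,q_i\}$ at angle $\alpha$, and for $a,b\in\{p_i,q_i,u_i\}$,
\begin{equation}\label{layer}
\big|\ip{B_{i,z}a}{B_{i,w}b}-(1-\lambda_i\alpha)\ip ab-\lambda_i\sin\alpha\,\ip{a}{M_{z,w}b}\big|\le7\epsilon\|a\|\|b\| .
\end{equation}
We use it in three ways.

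\textbf{Lengths.} Taking $z=w$ and $a=b$ shows that each layer multiplies $\|p_i\|^2$, $\|q_i\|^2$ and $\|u_i\|^2$ by factors in $[1-7\epsilon,1+7\epsilon]$. By induction, all these norms lie in $[1/2,2]$ and equal $1+O(d\epsilon)$. Taking $z=w=b=p_i$ and $a=u_i$ and summing the errors, we get
\begin{equation}\label{radial}
\ip{u_i}{p_i}=\mu+O(d\epsilon),\qquad\mu:=\ip u{\hat x}.
\end{equation}

\textbf{Angles.} Let $\alpha_i=\angle(p_i,q_i)$. Taking $z=a=p_i$ and $w=b=q_i$, and dividing by $\|p_{i+1}\|\|q_{i+1}\|=(1+O(\epsilon))\|p_i\|\|q_i\|$, gives
\[
\cos\alpha_{i+1}=\phi_i(\cos\alpha_i)+O(\epsilon).
\]
Since $\alpha_0=\theta_0$ and $\phi_i$ is $1$-Lipschitz, $\cos\alpha_i=\cos\theta_i+O(d\epsilon)$. Since $\arccos$ is H\"older continuous with exponent $1/2$, it follows that $\alpha_i=\theta_i+O(\sqrt{d\epsilon})$.

\textbf{Correlation with the signal.} Take $z=p_i$, $a=u_i$ and $w=b=q_i$. Here $M_{p_i,q_i}q_i=(\|q_i\|/\|p_i\|)\,p_i$, so the previous two steps turn \eqref{layer} into
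\[
\ip{u_{i+1}}{q_{i+1}}=(1-\lambda_i\theta_i)\ip{u_i}{q_i}+\mu\lambda_i\sin\theta_i+O(\sqrt{d\epsilon}).
\]
By \eqref{phi}, the sequence $\mu\cos\theta_i$ obeys the same recursion with no error. The difference $e_i=\ip{u_i}{q_i}-\mu\cos\theta_i$ therefore satisfies
\[
e_{i+1}=(1-\lambda_i\theta_i)\,e_i+O(\sqrt{d\epsilon}),\qquad e_0=\ip{u}{x_0-t\hat x}.
\]
Each multiplier has absolute value at most $1$, so \eqref{chain} yields
\[
\ip{u_{d+1}}{q_{d+1}}=\mu\kappa(t)+\kappa'(t)\ip u{x_0-t\hat x}+O(d^{3/2}\sqrt\epsilon).
\]
Substituting this and \eqref{radial} into \eqref{Df} proves the lemma.
\end{proof}

\subsection{Determining where $h_x$ is small}

\begin{prop}\label{zeros}
Let $d\ge2$ and $0<\eta\le1/9$. If $x\neq0$ and $\|h_x\|\le3\eta(1+r)$, then $x$ is within distance $21\sqrt{d^3\eta}$ of $x_0$ or of $-\rho_dx_0$. Moreover, $\rho_d\ge\cos\frac{3\pi}{d+6}$.
\end{prop}

\begin{proof}
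We first bound the angles, for any $t\in[-1,1]$. For $i\ge1$ we have $\theta_i\le\pi/2$. If $1\le i\le d$ and $\theta_i>0$, then \eqref{phi} and the concavity of the sine give
\[
\cos\theta_{i+1}-\cos\theta_i=\lambda_i\int_0^{\theta_i}s\sin s\,ds\ge\frac{\theta_i^2\sin\theta_i}{3\pi}.
\]
So $\theta_{i+1}<\theta_i$, and the left side is at most $(\theta_i-\theta_{i+1})\sin\theta_i$. Thus $a_i=\theta_i/(3\pi)$ satisfies $a_{i+1}\le a_i(1-a_i)\le a_i/(1+a_i)$, which also holds when $\theta_i=0$. Since $a_1\le1/6$, induction gives
\[
\theta_i\le\frac{3\pi}{i+5}\qquad(1\le i\le d+1).
\]
With $t=-1$ and $i=d+1$, this is the bound on $\rho_d$. Inserted in \eqref{chain}, it gives a telescoping product:
\begin{equation}\label{slope}
\kappa'(t)\ge\frac{\pi-\theta_0}{\pi}\cdot\frac{d-1}{d+5}\prod_{i=1}^{d-1}\frac{i+2}{i+5}
\ge\frac{\sin\theta_0}{7\pi}\cdot\frac{60}{(d+2)(d+3)(d+4)}\ge\frac{\sin\theta_0}{6d^3}.
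\end{equation}

Now suppose that $\|h_x\|\le3\eta(1+r)$. The two terms of \eqref{h} are orthogonal, so
\[
\|h_x\|^2=(r-\kappa(t))^2+\kappa'(t)^2\sin^2\theta_0 .
\]
In particular $r-1\le\|h_x\|\le(1+r)/3$, whence $r\le2$ and $\|h_x\|\le9\eta$. Using \eqref{slope}, we conclude that
\[
|r-\kappa(t)|\le9\eta,\qquad\sin^2\theta_0\le54d^3\eta .
\]
Choose $\sigma\in\{\pm1\}$ with $\sigma t\ge0$. Then $|t-\sigma|=1-|t|\le\sin^2\theta_0$ and $\|\hat x-\sigma x_0\|^2=2|t-\sigma|$. Since $\kappa$ is $1$-Lipschitz and bounded by $1$,
\[
\|x-\sigma\kappa(\sigma)x_0\|\le|r-\kappa(t)|+|t-\sigma|+\|\hat x-\sigma x_0\|\le9\eta+(1+\sqrt2)\sin\theta_0\le21\sqrt{d^3\eta}.
\]
The point $\sigma\kappa(\sigma)x_0$ is $x_0$ when $\sigma=1$ and $-\rho_dx_0$ when $\sigma=-1$.
\end{proof}

\subsection{Gaussian matrices satisfy the WDC and RRCP}\label{sec:gauss}

We use three standard facts.
\begin{itemize}
\item[(F1)] For $0<\tau\le1$, the unit sphere of $\R^k$ contains a $\tau$-net with at most $(3/\tau)^k$ points \cite[Lemma 5.2]{Ver}.
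\item[(F2)] If $W\in\R^{n\times k}$ has i.i.d.\ $\mathcal N(0,1/n)$ entries and $s\ge0$, then $\|W\|\le1+\sqrt{k/n}+s$ with probability at least $1-2e^{-ns^2/2}$ \cite[Corollary 5.35]{Ver}.
\item[(F3)] Any $n$ hyperplanes cut $\R^k$ into at most $\sum_{j\le k}\binom nj\le(n+1)^k$ open regions \cite[Section 6.1]{Mat}.
\end{itemize}
The size condition in the next lemma is that of \cite[Theorem 3.2]{DRZ}.

\begin{lem}\label{wdc}
There are universal constants $C_1,c_1>0$ with the following property. Let $0<\epsilon\le1/2$ and $n\ge C_1\epsilon^{-2}\log(1/\epsilon)\,k$. Then a matrix $W\in\R^{n\times k}$ with i.i.d.\ $\mathcal N(0,1/n)$ entries has the WDC with constant $\epsilon$ with probability at least $1-3e^{-c_1\epsilon^2n}$.
\end{lem}

\begin{proof}
Put $\delta=\epsilon/13$. For unit vectors $x,y,u$, let
\[
T(x,y,u)=\ip{u}{W_{+,x}^\top W_{+,y}u}=\sum_{j=1}^n\mathbf 1\{(Wx)_j>0,\ (Wy)_j>0\}\,(Wu)_j^2 .
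\]

\textbf{The mean.} We recall why $\E[W_{+,x}^\top W_{+,y}]=Q_{x,y}$. This is clear if $y=\pm x$. Otherwise choose coordinates in which $x,y=(\cos\frac\theta2,\pm\sin\frac\theta2,0,\dots,0)$, so that $M_{x,y}=\diag(1,-1,0,\dots,0)$. A row contributes when the polar angle $\psi$ of its first two coordinates satisfies $|\psi|<(\pi-\theta)/2$. By symmetry the mean is diagonal. Its first two entries are $\frac1{2\pi}\int_{|\psi|<(\pi-\theta)/2}(1\pm\cos2\psi)\,d\psi=\frac{\pi-\theta\pm\sin\theta}{2\pi}$, and the others are $\frac{\pi-\theta}{2\pi}$, as claimed. Since $W_{+,x}^\top W_{+,y}$ is symmetric, it remains to show that $|T-\E T|\le\epsilon$ for all unit triples.

\textbf{A minorant.} Let $L=(3/\delta)^4$, and define
\[
\ell(\xi_1,\xi_2,\xi_3)=\min\{L\relu(\xi_1),\ L\relu(\xi_2),\ |\xi_3|\},\qquad Z(x,y,u)=\|\ell(Wx,Wy,Wu)\|^2,
\]
where $\ell$ is applied row by row. We have $\ell(\xi)^2\le\mathbf 1\{\xi_1>0,\ \xi_2>0\}\,\xi_3^2$, so $Z\le T$. Equality holds in a row unless $L\min(|\xi_1|,|\xi_2|)<|\xi_3|$. For standard normal $\xi_1,\xi_2,\xi_3$, however correlated, this event has probability at most
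\[
\Pro(|\xi_1|<L^{-1/2})+\Pro(|\xi_2|<L^{-1/2})+\Pro(|\xi_3|>L^{1/2})\le3L^{-1/2}.
\]
Since $\ell$ is positively homogeneous and $\E\xi_3^4=3$, the Cauchy--Schwarz inequality gives $\E T-\E Z\le3L^{-1/4}=\delta$.

For a fixed triple, $Z$ is the average of $n$ independent copies of $X=\ell(\xi)^2\ge0$, and $\E X^2\le3$. The inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ gives $\E e^{-sX}\le\exp(-s\E X+3s^2/2)$ for $s\ge0$. Markov's inequality with $s=\delta/3$ then yields
\begin{equation}\label{tail}
\Pro(Z<\E Z-\delta)\le e^{-n\delta^2/6}.
\end{equation}

\textbf{The lower bound.} Take a $\tau$-net of the sphere as in (F1), with $\tau=\delta/(12L)$. Consider the event that $\|W\|^2\le1+\delta$ and that $Z\ge\E Z-\delta$ at all triples of net points. For large $C_1$ we have $\sqrt{k/n}\le\delta/6$. By (F2) with $s=\delta/6$ and by \eqref{tail}, the event fails with probability at most
\[
2e^{-n\delta^2/72}+(3/\tau)^{3k}e^{-n\delta^2/6}\le3e^{-c_1\epsilon^2n},
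\]
where we used $3/\tau=O(\epsilon^{-5})$ and the hypothesis on $n$. We work on this event.

Given a unit triple $(x,y,u)$, choose net points $x',y',u'$ within $\tau$ of $x,y,u$, and let $Z'=Z(x',y',u')$. The function $\ell$ is $L$-Lipschitz in each argument and satisfies $0\le\ell\le|\xi_3|$. Factoring the difference of squares, we obtain for every matrix $W$
\[
|Z-Z'|\le L\big(\|W(x-x')\|+\|W(y-y')\|+\|W(u-u')\|\big)\big(\|Wu\|+\|Wu'\|\big).
\]
On our event the right side is at most $6L\tau\|W\|^2\le\delta$. Its unconditional expectation is at most $6L\tau\le\delta$, by Cauchy--Schwarz and $\E\|Wa\|^2=\|a\|^2$. Hence every unit triple satisfies
\begin{equation}\label{lower}
T\ge Z\ge Z'-\delta\ge\E Z'-2\delta\ge\E Z-3\delta\ge\E T-4\delta .
\end{equation}

\textbf{The upper bound.} The four numbers $T(\pm x,\pm y,u)$ have sum at most $\|Wu\|^2\le1+\delta$, and their means have sum $1$. Applying \eqref{lower} to three of them shows that the fourth exceeds its mean by at most $\delta+12\delta=\epsilon$.
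\end{proof}

\begin{prop}\label{rrcp}
There is a universal constant $C_2$ with the following property. Fix any weights $W_1,\dots,W_d$, and let $0<\epsilon\le1/2$ and $m\ge C_2\epsilon^{-2}k\log(n_1\cdots n_d/\epsilon)$. Then a matrix $A\in\R^{m\times n_d}$ with i.i.d.\ $\mathcal N(0,1/m)$ entries has the RRCP with constant $\epsilon$ with probability at least $1-3e^{-c_1\epsilon^2m/2}$.
\end{prop}

\begin{proof}
Suppose that the input to $W_i$ is a linear function of $x$ on some closed cone in $\R^k$. On that cone, the arguments of the next $\relu$ are $n_i$ linear forms in $x$. By (F3), applied to the non-zero forms, the cone is covered by at most $(n_i+1)^k$ closed cones on which the output of this $\relu$ is linear too. By induction, the range of $G$ is covered by at most $N=\prod_i(n_i+1)^k$ subspaces of dimension at most $k$.

The vectors $z,w,a,b$ in the RRCP are built from six points of this range. They therefore lie together in one of at most $N^6$ fixed subspaces $V$ of dimension at most $6k$. In an orthonormal basis of $V$, the restriction of $A$ to $V$ has i.i.d.\ $\mathcal N(0,1/m)$ entries. If $C_2$ is large, Lemma~\ref{wdc} shows that all these restrictions have the WDC with constant $\epsilon$, except with probability $3N^6e^{-c_1\epsilon^2m}\le3e^{-c_1\epsilon^2m/2}$.

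Finally, $A_z=A_{+,z}-A_{+,-z}$, and negating one of $z,w$ replaces $\theta$ by $\pi-\theta$ and $M_{z,w}$ by $-M_{z,w}$. It follows that
\[
A_z^\top A_w-\Phi_{z,w}=\sum_{\sigma,\sigma'\in\{\pm1\}}\sigma\sigma'\big(A_{+,\sigma z}^\top A_{+,\sigma'w}-Q_{\sigma z,\sigma'w}\big).
\]
Each of the four terms, paired with $a,b\in V$, is at most $\epsilon\|a\|\|b\|$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $c=c_1/2$ and $C=\max(1,C_1,2C_2)$. The condition $\Delta\le1$ implies $\epsilon\le1/2$. Lemma~\ref{wdc} and a union bound give the WDC for all layers, whatever their joint law. Since $n_1\ge1/\epsilon$, the hypothesis on $m$ implies that of Proposition~\ref{rrcp}, which we apply conditionally on the weights. The failure probabilities add up to at most the stated bound, and Theorem~\ref{det} gives (a) and (b).
\end{proof}

\end{document}
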